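# On the Sample Complexity of Deep Complex-Valued Networks with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the Rademacher complexity of a neural network grows with its depth $L$ when the product of the $\ell_1$ weight norms of its layers is at most one. For real weights and an odd activation, it is classical that depth has no effect. We show that this fails for complex weights, and we find the correct power of $L$. With $n$ samples and $d$ inputs, the Rademacher complexity is $\tilde O\big((L^{1/6}+\sqrt{\log d})/\sqrt n\big)$, for any width and any odd $1$-Lipschitz activations, including trained ones. We also prove a lower bound of $\tilde\Omega(L^{1/6}/\sqrt n)$ for $L\le n^{3/5}$, using a single fixed activation. In this range the bounds agree up to logarithmic factors. For unrestricted depth the complexity is at least $\tilde\Omega(n^{-2/5})$, so no depth-independent bound of order $n^{-1/2}$ exists.

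## 1. Introduction

Networks in which each neuron has incoming weights of bounded $\ell_1$ norm are a basic example of a class whose sample complexity does not depend on its width (Bartlett, 1998; Bartlett & Mendelson, 2002). Golowich et al. (2018) asked when norm constraints also remove the dependence on the depth $L$. When the product of the layer norms is one, they bound the Rademacher complexity of real networks by $O(\sqrt{(L+\log d)/n})$. For an odd activation the term $L$ can be dropped (Neyshabur et al., 2015). Much less is known for complex-valued networks, in which the activation is applied to the real and imaginary parts of each neuron (Nitta, 1997; Trabelsi et al., 2018). Rewriting such a network as a real one can inflate the norm of every layer by $\sqrt2$, which costs $2^{L/2}$ in total. The covering bound of Chen et al. (2023) uses other norms and contains a factor of at least $L^{3/2}$. We know of no lower bound for this class that grows with $L$.

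Here we determine the dependence on depth for complex networks with odd activations. We prove an upper bound of $\tilde O\big((L^{1/6}+\sqrt{\log d})/\sqrt n\big)$, and a lower bound that matches it up to logarithmic factors whenever $n\ge L^{5/3}$.[^1] Depth therefore has a polynomial statistical cost even when the product of the norms is one. This cost is strictly smaller than the factor $\sqrt L$ that results from charging every layer equally.

For the upper bound, we charge each activation only for the distance $\delta$ by which it moves the sample. The weights define a random walk from the output to the inputs, as in Barron & Klusowski (2018). We construct a bounded convex potential that drops by at least $\delta^{6/5}$ at each activation. A Bellman recursion then bounds the expected sum of $\delta^{6/5}$ along the walk by a constant, and Hölder's inequality bounds the sum of $\delta$ by $O(L^{1/6})$. Azar et al. (2012) use this last device, with variances and exponent $2$, for Markov decision processes. For the lower bound, we place the sample in $M$ clusters on a circle. Two layers can move one cluster by about $M^{-2}$, and an averaging step redistributes the points among the clusters at a cost of only $M^{-2}$ in radius. About $M^3$ such moves can therefore accumulate.

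Section 2 defines the networks, and Subsection 2.1 represents them as trees. Section 3 states the two theorems, and Section 4 proves them. Section 5 compares them with neighboring results and lists what remains open.

## 2. Background

We identify $\mathbb C$ with $\mathbb R^2$, write $\mathbf i$ for the imaginary unit, and use $\langle\cdot,\cdot\rangle$ for the real inner product. A function $\sigma:\mathbb R\to\mathbb R$ acts on $\mathbb C$ by $\sigma(z_1+\mathbf iz_2)=\sigma(z_1)+\mathbf i\sigma(z_2)$. A network of depth $L$ computes
$$x\mapsto \operatorname{Re}\big(W_{L+1}\,\sigma(W_L\,\sigma(\cdots\sigma(W_1x)))\big),\qquad x\in\mathbb C^d,$$
where the $W_l$ are complex matrices of arbitrary finite size and $W_{L+1}$ has one row. The norm of a layer is $\|W\|\triangleq\max_j\sum_k|W_{jk}|$.

**Remark 1.** *The symbols $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.*

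**Assumption 1** (Network Regularity). *Each input coordinate has modulus at most one, and $\prod_{l=1}^{L+1}\|W_l\|\le1$. Each activation is odd and $1$-Lipschitz.*

Let $\mathcal N_L$ be the class of all such functions, where every neuron may use its own activation. The Rademacher complexity of a class $\mathcal F$ is
$$\mathcal R_n(\mathcal F)\triangleq\sup_{x_1,\dots,x_n}\mathbb E\sup_{F\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_iF(x_i),$$
where the $\varepsilon_i$ are independent uniform signs. It controls the generalization error under Lipschitz losses (Bartlett & Mendelson, 2002).

### 2.1. Networks as Trees

Fix $x_1,\dots,x_n$, and identify a neuron with its vector of values on this sample. Let $\mathbb D^n\triangleq\{f\in\mathbb C^n:\max_i|f_i|\le1\}$. For $|u|=1$, the *coordinates of $z$ in the frame $u$* are the real and imaginary parts of $\bar uz$. We set $\sigma_u(z)\triangleq u\,\sigma(\bar uz)$.

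A *tree* is a finite rooted tree whose nodes carry vectors in $\mathbb D^n$. It has three kinds of nodes:

- A *leaf* carries $(\omega x_{i,j})_{i\le n}$, for some $j\le d$ and $|\omega|\le1$.
- A *mixing node* carries a convex combination of the vectors of its children.
- An *activation node* has one child $f$ and carries $h=\sigma_u(f)$, for some frame $u$ and some odd $1$-Lipschitz $\sigma$.

The depth of a tree is the largest number of activation nodes on a branch. An activation node is *oriented* if $\sigma(t_*)\ge0$, where $t_*$ is the largest absolute value of the $2n$ coordinates of $f$ in the frame $u$.

## 3. Main Results

The first theorem holds uniformly over widths and activations.

**Theorem 1** (Upper bound). *Under Assumption 1, for all $L,n,d\ge1$,*
$$\mathcal R_n(\mathcal N_L)\le C\,\frac{\sqrt{\log(2d)}+L^{1/6}\log^{3/2}(2nL)}{\sqrt n}.$$

The lower bound holds for a much smaller class, in which the activation and the norm bound of every layer are fixed in advance.

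**Definition 1** (Triangle-wave networks). *Let $\tau$ be the $4$-periodic function with $\tau(t)=t$ on $[-1,1]$ and $\tau(t)=2-t$ on $[1,3]$. For $B=(B_1,\dots,B_{L+1})$, let $\mathcal T_L(B)$ be the class of depth-$L$ networks that use $\tau$ at every neuron and satisfy $\|W_l\|\le B_l$ for all $l$.*

**Theorem 2** (Lower bound). *Let $L,n\ge1$, $m\triangleq\min\{L,n^{3/5}\}$ and $d\ge\exp(C\log^2(2m))$. There is a vector $B$ with $\prod_lB_l=1$ such that*
$$\mathcal R_n(\mathcal N_L)\ \ge\ \mathcal R_n(\mathcal T_L(B))\ \ge\ \frac{c\,m^{1/6}}{\sqrt n\,\log(2m)}.$$

With real weights and inputs, the class of Definition 1 has complexity $O(\sqrt{\log(2d)/n})$ whenever $\prod_l B_l=1$. At the smallest dimension allowed in Theorem 2, this is $O(\log(2m)/\sqrt n)$. The polynomial factor is thus caused by the phases of the weights.

For that dimension and $\epsilon\le L^{-2/3}$, the number of samples needed to bring the complexity below $\epsilon$ is $\tilde\Theta(L^{1/3}/\epsilon^2)$. When $L$ is much larger than $n^{3/5}$, the two theorems do not match.

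## 4. Analysis

Subsection 4.1 proves Theorem 1, and Subsection 4.2 proves Theorem 2. The two arguments are independent.

### 4.1. Proof of Theorem 1

Consider an activation node $h=\sigma_u(f)$. Let $a_i$ be the larger absolute coordinate of $f_i-h_i$ in the frame $u$, and sort these numbers as $a_{(1)}\ge\dots\ge a_{(n)}$. The *step* of the node is
$$\delta\triangleq\max_{k\le n}\ a_{(k)}\sqrt{k/n}.$$
The *length* $\ell$ of a node is defined recursively. It is zero at a leaf. At a mixing node it is the weighted average of the lengths of the children. At an activation node it is $\delta$ plus the length of the child.

The proof has three steps. **(i)** Lemma 1 replaces networks by trees. **(ii)** Lemmas 2–5 show that all lengths are $O(L^{1/6})$. **(iii)** Lemmas 6 and 7 show that length controls the correlation with Gaussian noise.

**Lemma 1.** *Let $K=7nL$. On the sample, each function in $\mathcal N_L$ is within $1/n$ of the real part of the root of a tree of depth at most $L$, all of whose activation nodes are oriented and have $K$-th roots of unity as frames.*

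*Proof.* We may assume that no $W_l$ vanishes. Divide the output of layer $l$ by $s=\prod_{k\le l}\|W_k\|$, and replace each of its activations by $t\mapsto\sigma(st)/s$. This reduces the problem to the case $\|W_l\|\le1$ for all $l$. For $|u|=1$,
$$u\,\sigma\Big(\sum_jw_jh_j\Big)=\sigma_u\Big(\sum_{j:\,w_j\ne0}|w_j|\cdot\frac{uw_j}{|w_j|}h_j\Big).$$
Applying this identity recursively gives a tree, with any unused weight placed on a zero leaf.

Next, round every frame to a nearest $K$-th root of unity. For $|z|\le1$ this changes $\sigma_u(z)$ by at most $2\pi/K$. All operations are nonexpansive, so each entry of the root changes by at most $2\pi L/K\le1/n$.

Finally, if a node is not oriented, replace $\sigma$ by $-\sigma$ and negate all leaves below it. By oddness, this preserves the vector at that node and the orientation of all other nodes. □

We now build the potential. For $|w|=1$, define the norm
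$$|z|_w\triangleq\max_{\omega\in\{\pm1,\pm\mathbf i\}}\langle w,\omega z\rangle,$$
and write $|z|_\infty$ when $w=1$. We call the four points $\omega z$ the *copies* of $z$. A copy attaining the maximum makes an angle of at most $\pi/4$ with $w$.

Let $dw$ be the uniform probability measure on the unit circle. For $0<\kappa\le1$, a *plan* is a family of measurable functions $\pi_i(w)\ge0$ with $\sum_i\pi_i(w)=1$ and $\bar\pi_i\triangleq\int\pi_i\,dw\le1/(\kappa n)$. Define
$$U_\kappa(f)\triangleq\max_{\pi}\ \sum_i\int\pi_i(w)\,|f_i|_w\,dw+\frac12\sum_i\Big(\frac1n-\kappa\bar\pi_i\Big)|f_i|^2,$$
$$V_\kappa(f)\triangleq\max\Big\{\sum_i\lambda_i|f_i|\ :\ 0\le\lambda_i\le\frac1{\kappa n},\ \sum_i\lambda_i\le1\Big\}.$$
The first maximum is attained by weak-$*$ compactness. All coefficients are nonnegative, so both functions are convex. They are invariant under $f\mapsto uf$ for $|u|=1$. On $\mathbb D^n$ they take values in $[0,3/2]$ and are $2$-Lipschitz in the norm $\max_i|f_i|$.

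**Lemma 2.** *Let $z_1\ge z_2\ge0$ and $v_1\ge v_2\ge0$, and suppose that $z'=z-v$ has nonnegative coordinates. Then $|z'|\le|z|$, and $|z'|_w\le|z|_w$ for every $w$.*

*Proof.* The case $z=0$ is trivial. Otherwise, the convex hull of the copies of $z$ is the square $\{y:|\langle \nu_\pm,y\rangle|\le|z|^2\}$, where $\nu_+=(z_1-z_2,\,z_1+z_2)$ and $\nu_-=(z_1+z_2,\,z_2-z_1)$. We have $\langle \nu_\pm,z\rangle=|z|^2$, $\langle \nu_\pm,v\rangle\ge0$ and $\langle \nu_\pm,z'\rangle\ge-z_1z_2$. Hence $z'$ lies in this square. □

The next lemma is the main geometric estimate.

**Lemma 3.** *Let $f\in\mathbb D^n$ and $h=\sigma(f)$, where $\sigma$ is odd, $1$-Lipschitz and nonnegative on $[0,\infty)$. Then $U_\kappa(h)\le U_\kappa(f)$ and $V_\kappa(h)\le V_\kappa(f)$. If at least $pn$ indices satisfy $a_i\ge4A>0$, then $V_1(f)-V_1(h)\ge Ap/\sqrt2$, and for every $\kappa\le1/8$,*
$$(U_\kappa+V_\kappa)(f)-(U_\kappa+V_\kappa)(h)\ \ge\ \frac A8\min\Big\{\frac p\kappa,\ \frac{\sqrt{\kappa A}}{2\pi}\Big\}.\tag{1}$$

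*Proof.* The function $\Delta(t)=t-\sigma(t)$ is odd, nondecreasing and $2$-Lipschitz. So the relation $\psi(t-\Delta(t)/4)=\Delta(t)/4$ defines an odd, nondecreasing, $1$-Lipschitz function $\psi$. Put $g=(3f+h)/4$. Then $f=g+\psi(g)$ and $\psi(|g_i|_\infty)=a_i/4$.

After a signed permutation of the two coordinates, Lemma 2 applies to the pair $(f_i,g_i)$ and to the pair $(g_i,h_i)$. Thus every norm in the definitions of $U_\kappa$ and $V_\kappa$ is nonincreasing from $f$ to $g$ to $h$. This proves the first claim, and it suffices to prove the others with $g$ in place of $h$.

Let $S=\{i:a_i\ge4A\}$, and note that $A\le1/4$. For $i\in S$,
$$|f_i|-|g_i|\ \ge\ \langle g_i,\psi(g_i)\rangle/|g_i|\ \ge\ A/\sqrt2,\tag{2}$$
which gives the bound for $V_1$.

Let $\pi$ be an optimal plan for $g$. Using the same plan for $f$ gives
$$U_\kappa(f)-U_\kappa(g)\ \ge\ \sum_i\int\pi_i(w)\big(|f_i|_w-|g_i|_w\big)\,dw,\tag{3}$$
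and every term is nonnegative. If $y$ is a copy of $g_i$ with $\langle w,y\rangle=|g_i|_w$, then the difference in parentheses is at least $\langle w,\psi(y)\rangle$.

Call $j$ *free* if $\bar\pi_j<1/(\kappa n)$. At most $\kappa n$ indices are not free. Moving a small amount of weight to a free index cannot improve the plan. Hence, for almost every $w$,
$$\pi_i(w)>0,\ \ j\text{ free}\quad\Longrightarrow\quad|g_i|_w-\tfrac\kappa2|g_i|^2\ \ge\ |g_j|_w-\tfrac\kappa2|g_j|^2.\tag{4}$$

*Case 1: some free $j$ has $\psi(|g_j|_\infty)\ge A/2$.* Let $z$ be a copy of $g_j$ with $z_1=|g_j|_\infty$. Consider the directions $w$ with $w_1>0$ and $|w_2-\kappa z_2|\le\sqrt{\kappa A}/2$. They have measure at least $\sqrt{\kappa A}/(2\pi)$, and they satisfy $|w_2|\le1/4$ and $w_1\ge3/4$.

Take such a $w$, an index $i$ with $\pi_i(w)>0$, and a maximizing copy $y$ of $g_i$. With $e=w-\kappa z$, inequality (4) gives
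$$0\ \le\ \langle e,y-z\rangle-\tfrac\kappa2|y-z|^2\ \le\ e_1(y_1-z_1)+\frac{e_2^2}{2\kappa}.$$
Since $e_1\ge1/2$ and $e_2^2\le\kappa A/4$, we obtain $y_1\ge z_1-A/4$. Hence $\psi(y_1)\ge A/4$.

If $w_2y_2<0$, then $|y_2|\le y_1$, because the angle between $w$ and $y$ is at most $\pi/4$. For either sign of $w_2y_2$, therefore,
$$\langle w,\psi(y)\rangle\ge(w_1-|w_2|)\,\psi(y_1)\ge A/8.$$
Now (3) gives (1).

*Case 2: every free $j$ has $\psi(|g_j|_\infty)<A/2$.* Then $\bar\pi_i=1/(\kappa n)$ for all $i\in S$. We show that each $i\in S$ contributes at least $A/(8\kappa n)$ to the decrease of $U_\kappa+V_\kappa$.

The indices with $|g_i|>|g_j|$ for all free $j$ number at most $\kappa n$, and they have the largest moduli. They receive weight $1/(\kappa n)$ in $V_\kappa(g)$. By (2), those that lie in $S$ make the required contribution to the decrease of $V_\kappa$.

For any other $i\in S$, there is a free $j$ with $|g_j|\ge|g_i|$. Let $\pi_i(w)>0$. By symmetry we may assume that $z=g_i$ satisfies $z_1\ge z_2\ge0$ and $\langle w,z\rangle=|z|_w$. Then $\arg w\in[-\pi/4,\pi/2]$. Let $y$ be a copy of $g_j$ in the closed first quadrant.

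Since $\psi(|y|_\infty)<\psi(z_1)$, both $y_1$ and $y_2$ are smaller than $z_1$. Since $|y|\ge|z|$, it follows that $y_2>z_2$, and so $\psi(z_2)<A/2$. Put $b_1=z_1-y_1>0$ and $b_2=y_2-z_2>0$. Then
$$0\le|y|^2-|z|^2=b_2(z_2+y_2)-b_1(z_1+y_1)\le2b_2 .$$
As $z_2+y_2\le 2z_1$, this also gives $b_1\le2b_2$. Inequality (4) implies $w_1b_1-w_2b_2\ge-\kappa b_2$, so $2w_1\ge w_2-1/8$. Given the range of $\arg w$, this forces $w_1\ge1/4$. Finally, $w_2\ge-w_1$, so
$$\langle w,\psi(z)\rangle\ge w_1\big(\psi(z_1)-\psi(z_2)\big)\ge A/8.$$
Thus $i$ contributes at least $A/(8\kappa n)$ to (3). Summing over $S$ gives (1). □

Combining the scales $\kappa$ yields a single potential for all activations.

**Lemma 4.** *There is a convex function $\mathcal E:\mathbb D^n\to[0,C]$ such that every oriented activation node $h=\sigma_u(f)$ satisfies*
$$\delta^{6/5}\le\mathcal E(f)-\mathcal E(h).$$

*Proof.* All functions below are rotation invariant, so we take $u=1$. Set
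$$\mathcal E_0\triangleq V_1+\sum_{\kappa\in\{2^{-3},2^{-4},\dots\}}\kappa^{2/5}(U_\kappa+V_\kappa).$$
This function is convex, and it is bounded and Lipschitz with absolute constants.

Suppose first that $\sigma\ge0$ on $[0,\infty)$. By Lemma 3, no summand increases from $f$ to $h$, so we may assume $\delta>0$. Let $k$ attain the maximum that defines $\delta$, and put $p=k/n$ and $A=a_{(k)}/4$. Then $\delta^{6/5}=(4A)^{6/5}p^{3/5}$.

- If $p\ge\sqrt A$, then $Ap\ge A^{6/5}p^{3/5}$, so $V_1$ drops by at least $c\,\delta^{6/5}$.
- If $p<\sqrt A$, put $\kappa_*=(p/\sqrt A)^{2/3}$ and take the dyadic $\kappa\in(\kappa_*/16,\kappa_*/8]$. Then $p/\kappa\ge\sqrt{\kappa A}$. By (1), the corresponding summand drops by at least $c\,\kappa_*^{9/10}A^{3/2}=c\,p^{3/5}A^{6/5}$.

In both cases,
$$\delta^{6/5}\le C\big(\mathcal E_0(f)-\mathcal E_0(h)\big).\tag{5}$$

For a general oriented node, let $t_0$ be the largest zero of $\sigma$ in $[0,t_*]$. Define an odd function $\sigma^+$ that is $0$ on $[0,t_0]$, equals $\sigma$ on $[t_0,t_*]$, and is constant beyond $t_*$. It is $1$-Lipschitz, and orientation makes it nonnegative on $[0,\infty)$. Moreover, $|\sigma-\sigma^+|\le t_0/2$ on $[-t_*,t_*]$. Replacing $\sigma$ by $\sigma^+$ thus changes $\delta$ by at most $t_0/2$ and $\mathcal E_0(h)$ by at most $Ct_0$. Applying (5) to $\sigma^+$, we get absolute constants $C_1,C_2$ with
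$$\delta^{6/5}\le C_1\big(\mathcal E_0(f)-\mathcal E_0(h)\big)+C_2t_0.$$

Let $R(f)=\max_i|f_i|\ge t_0$. We claim that $R(h)\le R(f)-t_0/4$. If $|f_i|_\infty\le t_0$, then $|h_i|\le t_0/\sqrt2\le R(f)-t_0/4$. If $t=|f_i|_\infty>t_0$, then $|\sigma(t)|\le t-t_0$, so $|f_i|^2-|h_i|^2\ge tt_0$ and $|f_i|-|h_i|\ge t_0/(2\sqrt2)$. This proves the claim, and we take $\mathcal E=C_1\mathcal E_0+4C_2R$. □

**Lemma 5.** *In a tree of depth at most $L$ whose activation nodes are oriented, every node has length at most $CL^{1/6}$.*

*Proof.* From a given node, walk down to a leaf, choosing the child of each mixing node according to its weights. The length is $\mathbb E\sum\delta$, where the sum runs over the activation nodes visited. The quantity $\Sigma\triangleq\mathbb E\sum\delta^{6/5}$ vanishes at the leaves and satisfies the Bellman recursion
$$\Sigma\Big(\sum_j\lambda_jf_j\Big)=\sum_j\lambda_j\Sigma(f_j),\qquad\Sigma(\sigma_u(f))=\delta^{6/5}+\Sigma(f),$$
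in which nodes are denoted by their vectors. By induction, $\Sigma+\mathcal E\le\sup\mathcal E$ at every node: use convexity at mixing nodes and Lemma 4 at activation nodes. The walk visits at most $L$ activation nodes, so Hölder's inequality gives $\ell\le L^{1/6}\Sigma^{5/6}\le CL^{1/6}$. □

We turn to step (iii). The following is an elementary, piecewise constant version of the Gaussian change of variables for monotone shifts (see Üstünel & Zakai, 2000).

**Lemma 6.** *Let $X_1,\dots,X_N\subset\mathbb R^r\times\mathbb R$ be nonempty and compact. Let $v_1,\dots,v_N$ be unit vectors such that $\langle v_j-v_k,y-y'\rangle\ge0$ whenever $(y,b)\in X_j$ and $(y',b')\in X_k$. Let $J(g)$ be the least index $j$ that maximizes $\max_{(y,b)\in X_j}(\langle g,y\rangle+b)$. For a standard Gaussian vector $g$ and $t>0$,*
$$\mathbb P\big(\langle g,v_{J(g)}\rangle\le-t\big)\le e^{-t^2/2}.$$

*Proof.* Suppose that $J(g)=j<k=J(g')$, with maximizers $(y,b)$ and $(y',b')$. Then $\langle g,y-y'\rangle\ge b'-b>\langle g',y-y'\rangle$, so $\langle g-g',y-y'\rangle>0$. This is incompatible with $g+tv_j=g'+tv_k$.

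The translated sets $\{J=j\}+tv_j$ are therefore disjoint. Summing their Gaussian measures gives $\mathbb E\exp(-t\langle g,v_J\rangle-t^2/2)\le1$. Markov's inequality finishes the proof. □

**Lemma 7.** *Fix finitely many trees whose frames are $K$-th roots of unity. Let $G$ be standard Gaussian in $\mathbb R^{2n}$, let $t\ge1$, and put $\lambda=2\pi t\sqrt n\log(6n)$. With probability at least $1-33n^2Ke^{-t^2/2}$, the maximum of $\langle G,h\rangle-\lambda\ell$ over all nodes, with vector $h$ and length $\ell$, is attained at a leaf.*

*Proof.* Number the nodes so that children precede parents. For an activation node $j$ with child $f_j$ and vector $h_j$, put $m_j=(f_j+h_j)/2$ and $q_j=(f_j-h_j)/2$. For other nodes, put $m_j=h_j$, $q_j=0$ and $\delta_j=0$. We join each child to its parent by the standard rotation in twice the dimension (see Bezdek & Connelly, 2002):
$$y_j(\theta)=(m_j+q_j\cos\theta,\ q_j\sin\theta),\qquad b_j(\theta)=-\lambda\big(\ell_j-(1-\theta/\pi)\delta_j\big),\qquad\theta\in[0,\pi].$$
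Let $G'$ be an independent copy of $G$. Put $\Psi_j(\theta)=\langle(G,G'),y_j(\theta)\rangle+b_j(\theta)$ and $G_\theta=G\sin\theta-G'\cos\theta$. Then $\Psi_j(\pi)=\langle G,h_j\rangle-\lambda\ell_j$. Let $J$ be the least index maximizing $\max_\theta\Psi_j(\theta)$. It suffices to bound the probability that $J$ is not a leaf.

The node $J$ cannot be a mixing node, since its value would be an average of earlier values. Suppose that it is an activation node. Then $\Psi_J(0)$ is a value attained by its child, so it is strictly below the maximum. Hence $\delta_J>0$, and the maximum is attained at some $\theta_*>0$ with $\Psi_J'(\theta_*)\ge0$. That is,
$$\langle G_{\theta_*},q_J\rangle\le-\lambda\delta_J/\pi.\tag{6}$$

For each activation node $j$, order the $2n$ coordinates of $f_j$ in its frame by decreasing absolute value, breaking ties in a fixed way. Let $v_j^k$ be the unit vector with entries $\pm1/\sqrt k$ on the first $k$ coordinates, with the signs of $f_j$, and zero elsewhere. A zero coordinate is given the sign $+$.

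The coordinates of $m_j$ and $q_j$ are odd nondecreasing functions of those of $f_j$. Let $|q_j|_{(k)}$ be the sorted absolute coordinates of $q_j$, with $|q_j|_{(2n+1)}=0$. Then
$$q_j=\sum_{k=1}^{2n}c_kv_j^k,\qquad c_k=\sqrt k\,\big(|q_j|_{(k)}-|q_j|_{(k+1)}\big)\ge0.$$
The definition of the step gives $|q_j|_{(k)}\le\delta_j\sqrt{n/k}$. Consequently,
$$\sum_kc_k=\sum_k|q_j|_{(k)}\big(\sqrt k-\sqrt{k-1}\big)\le\delta_j\sqrt n\log(6n).$$
So (6) implies $\langle G_{\theta_*},v_J^k\rangle\le-2t$ for some $k$.

Round $\theta_*$ up to a multiple $\phi$ of $\pi/(16n)$. By Gaussian concentration, $|(G,G')|\le2\sqrt n+t$ except with probability $e^{-t^2/2}$. When this bound holds, $|G_{\theta_*}-G_\phi|\le t$, and therefore $\langle G_\phi,v_J^k\rangle\le-t$.

Now fix a triple $(u,k,\phi)$. We apply Lemma 6 to the activation nodes with frame $u$, using the sets $\{(y_j(\theta),b_j(\theta)):0\le\theta\le\phi\}$ and the unit vectors $(v_j^k\sin\phi,\,-v_j^k\cos\phi)$. To check its hypothesis, note that for any $v$,
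$$\big\langle(v\sin\phi,-v\cos\phi),\,y_j(\theta)\big\rangle=\big\langle v,\ m_j\sin\phi+q_j\sin(\phi-\theta)\big\rangle.$$
Both sines are nonnegative, so the vector on the right is ordered and signed consistently with $f_j$. Among vectors with exactly $k$ nonzero entries $\pm1/\sqrt k$ in the frame $u$, the inner product is thus maximized by $v=v_j^k$. Adding the resulting inequalities for two nodes gives the hypothesis.

If $J$ has frame $u$ and $\theta_*\le\phi$, then $J$ is also the least maximizer of this restricted problem. Each triple therefore accounts for probability at most $e^{-t^2/2}$, and there are $32n^2K$ triples. □

*Proof of Theorem 1.* There are finitely many sign vectors, so the supremum defining $\mathcal R_n$ on a given sample can be approached using finitely many networks. Replace them by the trees of Lemma 1, at a cost of $1/n$. Jensen's inequality gives
$$\mathbb E\max_h\sum_i\varepsilon_i\operatorname{Re}h_i\le\sqrt{\pi/2}\ \mathbb E\max_h\langle G,h\rangle.$$
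By Lemmas 5 and 7, with probability at least $1-33n^2Ke^{-t^2/2}$,
$$\max_h\langle G,h\rangle\le\max_{j\le d}\Big|\sum_i\overline{G_i}\,x_{i,j}\Big|+C\,t\,L^{1/6}\sqrt n\log(6n).$$
The first term on the right has expectation at most $C\sqrt{n\log(2d)}$. Integrating the tail replaces $t$ by $C\sqrt{\log(2nL)}$. Dividing by $n$ proves the theorem. □

**Remark 2.** *The proof also allows skip connections, and biases that are counted in the $\ell_1$ budget, when each neuron has total incoming weight at most one. It allows arbitrary real $2\times2$ blocks as weights, measured in spectral norm. Indeed, a contraction is an average of orthogonal matrices, and $\sigma$ commutes with conjugation.*

### 4.2. Proof of the Lower Bound

We first describe the sample. Let $M$ be a sufficiently large multiple of $4$, and set
$$\alpha=\frac{\pi}{2M},\qquad T=\lfloor\alpha^{-2}\rfloor,\qquad\eta=\frac{\alpha^2}{128},\qquad\gamma=\frac{\eta}{2T},\qquad n_0=\Big\lfloor\frac{c_0T^2}{\log^2M}\Big\rfloor,$$
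where $c_0<1$ is a small absolute constant. Note that $\cos^T\alpha\ge1/2$. In this subsection, $\equiv$ denotes congruence modulo $M$.

Let $D=\lceil8\log n_0\rceil$. A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of $\{\pm1\}^D$. We can therefore choose greedily $n_0$ codewords, any two of which differ in at least $D/4$ places.

A data point $i$ consists of a codeword $\xi_i$ and an offset $o_i\in\{0,4,\dots,M-4\}$. There are $n_1=n_0M/4$ points. The input coordinates are indexed by $\Lambda=(\mathbb Z/4M\mathbb Z)^D$, and
$$x_v(i)\triangleq e^{\mathbf i\alpha k_v(i)},\qquad k_v(i)\triangleq o_i+\langle v,\xi_i\rangle \bmod 4M,\qquad v\in\Lambda.$$
Thus $\log|\Lambda|\le C\log^2M$. We call $k_v(i)\bmod M$ the *class* of $i$ at $v$. For a family of neurons $(F_v)_{v\in\Lambda}$, define the averaging operator
$$(PF)_v\triangleq\frac1{2D\cos\alpha}\sum_{s=1}^D\big(F_{v+e_s}+F_{v-e_s}\big),$$
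where $e_s$ is the $s$-th basis vector. It satisfies $\|P\|=1/\cos\alpha$ and $Px=x$.

The argument has two parts. **(i)** Two layers can translate one class while fixing all others. **(ii)** Alternating such translations with $P$ can accumulate a separate displacement for each point.

A layer of *scale* $s$ uses the activation $\tau^s(t)\triangleq s\,\tau(t/s)$ at all its neurons. We remove the scales at the end.

**Lemma 8.** *Let $r\in[1/2,1]$, let $k$ be an integer, and let $\zeta$ lie in the triangle with vertices $0$ and $e^{\pm\mathbf i\alpha/8}$. There is a map $\Gamma:\mathbb C\to\mathbb C$, computed by two layers of scales $r-2\eta$ and $r-5\eta$ followed by a linear layer, all of norm one, with the following properties for every integer $k'$.*

*(a) If $k'\equiv k$ and $|z-re^{\mathbf i\alpha k'}|\le\eta$, then $\Gamma(z)=z-6\eta\zeta e^{\mathbf i\alpha k'}$.*

*(b) If $k'\not\equiv k$ and $|z-r'e^{\mathbf i\alpha k'}|\le\eta$ for some $r'\in[0,r]$, then $\Gamma(z)=z$.*

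*Proof.* Let $\Gamma_u(z)=u\,\tau^{r-5\eta}(\tau^{r-2\eta}(\bar uz))$. We use the three frames $u_0=e^{\mathbf i\alpha(k+1/2)}$ and $u_\pm=e^{\mathbf i\alpha(k\pm1/8)}$.

Suppose that $e^{\mathbf i\alpha k'}$ makes an angle of at least $\alpha/2$ with each axis of the frame $u$. Then both coordinates of $z$ have absolute value at most
$$r\cos(\alpha/2)+\eta\le r-\alpha^2/20+\eta\le r-5\eta,$$
so $\Gamma_u(z)=z$. This covers $u_0$ in both cases and $u_\pm$ in case (b).

In case (a), we may take $k'=k$, because $\Gamma_u$ commutes with multiplication by $\mathbf i$. In the frame $u_\pm$, the second coordinate of $z$ has absolute value at most $\alpha/8+\eta$, so it is unchanged. The first coordinate lies in $[r-2\eta,r+\eta]$. It is reflected about $r-2\eta$ into $[r-5\eta,r-2\eta]$, and then reflected about $r-5\eta$. Hence $\Gamma_{u_\pm}(z)=z-6\eta u_\pm$.

Let $\Gamma$ be the convex combination of the three maps whose weights are the barycentric coordinates of $\zeta$. □

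Fix signs $\varepsilon\in\{\pm1\}^{n_1}$. Let $\rho_{ij}$ be the fraction of places in which $\xi_i$ and $\xi_j$ differ, and define
$$Z_v(k)\triangleq\sum_j\varepsilon_j\mathbf 1\{k_v(j)\equiv k\},\qquad Q_v(i)\triangleq\sum_{j:\,\xi_j\ne\xi_i}\frac{\varepsilon_j}{\rho_{ij}}\mathbf 1\{k_v(j)\equiv k_v(i)\},$$
$$Y_v(k)\triangleq-Z_v(k)+\frac{e^{\mathbf i\alpha}Z_v(k+2)+e^{-\mathbf i\alpha}Z_v(k-2)}{2\cos\alpha}.$$
Write $xQ$ for the entrywise product. The following identity is the key to the construction. It shows that averaging $xQ$ produces the sign of each point, up to a term that depends only on its class.

**Lemma 9.** *For all $v$ and $i$,*
$$\big(P(xQ)\big)_v(i)=x_v(i)\big(Q_v(i)+\varepsilon_i+Y_v(k_v(i))\big).$$

*Proof.* A step from $v$ to a uniformly random neighbor changes $k_v(i)$ by a uniform sign $s$, which multiplies $x_v(i)$ by $e^{\mathbf i\alpha s}$. Given $s$, it changes $k_v(j)$ by $-s$ with probability $\rho_{ij}$, and by $s$ otherwise. Put
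$$\chi(k)=-\mathbf 1\{k\equiv0\}+\frac{e^{\mathbf i\alpha}\mathbf 1\{k\equiv2\}+e^{-\mathbf i\alpha}\mathbf 1\{k\equiv-2\}}{2\cos\alpha}.$$
Then $P$ adds $\rho_{ij}\,x_v(i)\,\chi(k_v(j)-k_v(i))$ to the function $v\mapsto x_v(i)\mathbf 1\{k_v(j)\equiv k_v(i)\}$. Therefore
$$\big(P(xQ)\big)_v(i)=x_v(i)\Big(Q_v(i)+\sum_{j:\,\xi_j\ne\xi_i}\varepsilon_j\,\chi(k_v(j)-k_v(i))\Big).$$
The same sum taken over all $j$ equals $Y_v(k_v(i))$. Among the omitted terms, $j=i$ contributes $-\varepsilon_i$. The others vanish, because their arguments are nonzero multiples of $4$ modulo $M$. □

Call $\varepsilon$ *good* if $|Z_v(k)|\le T/8$ and $|Q_v(i)|\le T/8$ for all $v$, $k$ and $i$.

**Lemma 10.** *A uniformly random $\varepsilon$ is good with probability at least $1/2$.*

*Proof.* A class contains at most one point for each codeword. So each of these sums has at most $n_0$ terms, with coefficients at most $4$. By Hoeffding's inequality, each condition fails with probability at most $2\exp(-\log^2M/(2048c_0))$. There are at most $\exp(C\log^2M)$ conditions, with $C$ independent of $c_0$. The claim follows for small $c_0$. □

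**Lemma 11.** *Let $L\ge M^3$. There are a vector $B$ with $\prod_lB_l=1$ and a function $F_*\in\mathcal T_L(B)$ such that, for every good $\varepsilon$, some $F_\varepsilon\in\mathcal T_L(B)$ satisfies*
$$\varepsilon_i\big(F_\varepsilon(x(i))-F_*(x(i))\big)\ge\eta/13\qquad\text{for all }i.$$

*Proof.* For $0\le t\le T$, put $r_t=1-3\eta t\ge1/2$ and define
$$H^t_v(i)\triangleq x_v(i)\big(r_t+\gamma t\varepsilon_i+\gamma Q_v(i)\big)-\gamma\big(P^t(xQ)\big)_v(i).\tag{7}$$
Then $H^0=x$. By Lemma 9,
$$H^{t+1}_v(i)=(PH^t)_v(i)-6\eta\,\zeta_v(k_v(i))\,x_v(i),\qquad\zeta_v(k)\triangleq\frac12+\frac{\gamma Y_v(k)}{6\eta}.\tag{8}$$

We check that Lemma 8 implements (8). Goodness gives
$$|Y_v(k)|\le\frac{3T}8,\qquad|\operatorname{Im}Y_v(k)|\le\frac T8\tan\alpha,\qquad\big|\big(P^t(xQ)\big)_v(i)\big|\le\frac T4.$$
Hence $|\operatorname{Re}\zeta_v(k)-1/2|\le1/32$ and $|\operatorname{Im}\zeta_v(k)|\le\alpha/48$, which places $\zeta_v(k)$ in the required triangle. Also, for $t<T$,
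$$\big|(PH^t)_v(i)-r_tx_v(i)\big|\le\gamma T\big(1+\tfrac18+\tfrac38+\tfrac14\big)\le\eta,$$
and likewise $|H_v^{t+1}(i)-r_{t+1}x_v(i)|\le\eta$.

Starting from $(PH^t)_v$, apply Lemma 8 with $r=r_t$ and $\zeta=\zeta_v(k)$ for $k=0,\dots,M-1$ in turn. Each point is moved exactly once, by part (a). Before and after that move it is fixed, by part (b). Doing this in parallel for all $v$ computes $H^{t+1}$.

Merge consecutive linear maps. We obtain $H^T$ with $2MT\le M^3$ layers, and we pad to depth $L$ with layers of scale $2$, which act as the identity. Take the output to be
$$F_\varepsilon=\cos^T\!\alpha\cdot\operatorname{Re}\big(e^{-\mathbf i\pi/4}H_0^T\big).$$
The norm bounds are $1/\cos\alpha$ for $T$ layers, $\cos^T\alpha$ for the output layer, and $1$ for the rest. Their product is one.

To remove the scales $s_1,\dots,s_L$, multiply $W_l$ by $s_{l-1}/s_l$, where $s_0=s_{L+1}=1$. This preserves the product. The resulting bounds $B$ do not depend on $\varepsilon$.

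Let $F_*$ be the same network with every $\zeta$ equal to $1/2$. It computes $r_Tx_0$ in place of $H^T_0$. Since $\alpha o_i\in[0,\pi/2)$, we have $\operatorname{Re}(e^{-\mathbf i\pi/4}x_0(i))\ge1/\sqrt2$. Thus (7) gives
$$\varepsilon_i\big(F_\varepsilon(x(i))-F_*(x(i))\big)\ge\frac{\gamma T}2\Big(\frac1{\sqrt2}-\frac38\Big)\ge\frac\eta{13}.\qquad\square$$

*Proof of Theorem 2.* The inclusion $\mathcal T_L(B)\subset\mathcal N_L$ gives the first inequality. If $m$ is below an absolute constant, take all $B_l=1$. The class then contains the real part of the first input and its negative, so $\mathcal R_n\ge1/\sqrt{2n}$ by Khintchine's inequality.

Otherwise, let $M$ be the largest multiple of $4$ not exceeding $m^{1/3}$. Then $M^3\le L$ and $n_1\le M^5\le n$. Set any input coordinates beyond $\Lambda$ to zero. Form a sample by repeating each data point $\nu=\lfloor n/n_1\rfloor$ times, and fill the remaining places with the zero input, on which every network vanishes.

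Let $S_i$ be the sum of the Rademacher signs on the copies of point $i$. Let $\varepsilon_i$ be its sign, with ties broken by a fair coin. Then $\varepsilon$ is uniform and independent of $(|S_i|)_i$, and $\mathbb E|S_i|\ge\sqrt{\nu/2}$. Use $F_\varepsilon$ if $\varepsilon$ is good and $F_*$ otherwise. The fixed function $F_*$ contributes zero in expectation, so Lemmas 10 and 11 give
$$\mathcal R_n(\mathcal T_L(B))\ \ge\ \frac12\cdot\frac\eta{13}\cdot\frac{n_1\sqrt{\nu/2}}n\ \ge\ c\,\eta\sqrt{\frac{n_1}n}.$$
Since $\eta\ge cM^{-2}$ and $n_1\ge cM^5/\log^2M$, the right side is at least $c\sqrt M/(\sqrt n\log M)$. This is the claimed bound. □

## 5. Conclusion and Future Works

For $L\le n^{3/5}$, complex-valued networks with odd activations and unit norm product pay a factor $L^{1/6}$ in Rademacher complexity, up to logarithms. Both proofs point to the same extremal situation. In the lower bound, each of about $M^3$ layers moves a fraction of about $1/M$ of the sample by about $M^{-2}$. Its step then satisfies $\delta^{6/5}\approx M^{-3}$, so the construction spends a constant share of the budget in Lemma 4.

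Sellke (2023) and Nakhleh & Nowak (2026) refine and extend the $\sqrt L$ upper bound for real networks. Magen & Shamir (2023) show that general Lipschitz activations, acting jointly on exponentially many coordinates, can make the sample complexity exponential. In Theorem 2 the activation acts on one real coordinate at a time, and only the weights couple pairs of coordinates. The theorem also applies to real networks whose $2\times2$ weight blocks are measured in spectral norm. It applies to the absolute-value activation with unconstrained biases as well, at twice the depth, since $\tau$ is a composition of two shifted absolute values on the range that we use.

Three questions remain open. The first is whether $n^{-2/5}$ is the correct rate at unbounded depth. The second is the correct exponent with unconstrained biases or activations that are not odd, which Theorem 1 does not cover. The third is the correct exponent for neurons of dimension greater than two, such as quaternion neurons.

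[^1]: The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors that are polylogarithmic in $n$ and $L$, or in $1/\epsilon$ and $L$.
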